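# Invariants, Unreachable Solutions and Divergence of Random Feedback Local Online Learning in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feedback local online (RFLO) learning is a standard model of how a recurrent circuit might learn without backpropagation. In linear networks it makes only low-rank weight changes, but low rank need not prevent a network from reproducing a teacher. We identify a restriction that does: RFLO ties the readout to the hidden weights through exact linear invariants. Suppose the teacher has $m$ inputs, $o\le m$ outputs and more than $o+o^2/m$ modes, and all eligibility traces decay at the same rate. Then, at every width and from almost every initialization, the invariants exclude all exact solutions, whatever the training data. On sequences at least as long as the combined order of student and teacher, constant-step minibatch RFLO with full-rank feedback then diverges in norm almost surely, although the targets are noiseless. For one output and Gaussian inputs the threshold is sharp. Exact learning from a positive-measure set of initializations and feedback vectors is possible for one mode, for two modes with one input, and in no other case. Above the threshold, randomly initialized single-output networks with more neurons than inputs become unstable or exceed any fixed loss within $O(\eta^{-2})$ steps, in probability, as the step size $\eta$ tends to zero. This exponent is optimal.

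## 1. Introduction

Backpropagation through time (BPTT) needs information that a synapse does not have. Models of learning in recurrent neural networks (RNNs) therefore often replace the gradient with the product of a local eligibility trace and a broadcast error. RFLO (Murray, 2019) and e-prop (Bellec et al., 2020) are the best-known rules of this kind. A basic question is which tasks such a rule can learn, and what happens when it is trained on the others.

Williams, Payeur and Lajoie (2026) studied this question in linear RNNs. For data-aligned teachers, which have one mode per output, they showed that the mean flow of RFLO has a stable branch of exact solutions. Without alignment, they proved that its weight changes have rank at most the number of outputs. They suggested that this bound may explain why RFLO struggles when a task has more timescales than outputs. However, the rank bound leaves the question open. By pole placement, a rank-one change of a generic network, together with a free readout, realizes any single-input single-output teacher of order at most the width.

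The closest other work concerns feedforward networks. There the flow of feedback alignment has conserved quantities (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021; Robertson & Koyejo, 2024; Boeshertz et al., 2026), which have mainly been used to explain alignment and convergence. Our invariants extend these to recurrence and eligibility traces. Kunin et al. (2021) showed how finite steps break the conservation laws of gradient flow. Garg and Vempala (2022) separated feedback alignment from gradient flow in low-rank matrix factorization. Hao et al. (2026) observed growing activations under random feedback, and Vastola (2026) studied instability caused by variable updates. For linear RNNs, Hardt et al. (2018) proved convergence results for projected stochastic gradient descent, and Schlisselberg and Darshan (2025) studied expressivity when only some weights are trained.

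We analyse the discrete, sampled RFLO algorithm with no alignment assumption. For a common trace decay, and sequences at least as long as the combined order of student and teacher, we find the following.

1. RFLO never leaves an affine subspace fixed by its initialization. If $m\ge o$ and the teacher has more than $o+o^2/m$ modes, almost every such subspace contains no exact solution, at any width.
2. Under the same conditions, with full-rank feedback and any constant step size, the parameter norm tends to infinity almost surely. No label noise is needed.
3. For one output and Gaussian inputs, we determine exactly which teachers can be learned. Two-mode single-input teachers can be learned by the discrete algorithm, from suitable open sets of initializations and feedback vectors, although its mean flow almost never learns them.
4. In the same setting, above the threshold and with more neurons than inputs, failure takes $O(\eta^{-2})$ steps. For single-input teachers, accurate solutions can survive for this order of time.

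## 2. Methods

This section introduces the model and writes RFLO in a form that exposes its invariants.

### 2.1 Student-Teacher Model

The student has parameters $\theta=(A,W,B)$ and dynamics

$$
h_{t+1}=Wh_t+Bx_t,\qquad y_t=Ah_t,\qquad h_0=0,
$$

with $x_t\in\mathbb R^m$, $h_t\in\mathbb R^n$ and $y_t\in\mathbb R^o$. The teacher $(A_\star,W_\star,B_\star)$ has the same form and receives the same inputs. Its spectral radius satisfies $\rho(W_\star)<1$. We take it to be minimal, that is, controllable and observable, and call its order $n_\star\ge1$ the number of modes.

Unless stated otherwise, the $x_t$ are independent standard Gaussian vectors. With $\varepsilon=y_T-y_T^\star$, the expected loss is

$$
L(\theta)=\tfrac12\mathbb E\|\varepsilon\|^2=\tfrac12\sum_{t=0}^{T-1}\|\mathcal E_t\|^2,
\qquad \mathcal E_t=AW^tB-A_\star W_\star^tB_\star .
$$

We call $\theta$ an *exact solution* if $\mathcal E_t=0$ for all $t\ge0$. Throughout, we assume

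$$
n\ge n_\star,\qquad T\ge n+n_\star. \tag{1}
$$

The first condition ensures that exact solutions exist. By the Cayley–Hamilton theorem, the second ensures that they are the only zeros of $L$.

### 2.2 Learning Algorithm

Write $V=[B\;\;W]$ and $\xi_t=(x_t;h_t)$, so that $h_{t+1}=V\xi_t$. The eligibility trace with decay $w$ is

$$
e^{(w)}=\sum_{j=0}^{T-1}w^j\,\xi_{T-1-j}.
$$

RFLO uses a fixed nonzero feedback matrix $R\in\mathbb R^{o\times n}$ and a fixed diagonal matrix $\widehat W$ of trace decays in $(-1,1)$. Let $\hat w_l$ run over the distinct diagonal entries of $\widehat W$, and let $D_l$ be the coordinate projection onto the neurons with decay $\hat w_l$. One sequence gives the updates

$$
\Delta A=\varepsilon h_T^\top,\qquad
\Delta V=\sum_l D_lR^\top\varepsilon\,\big(e^{(\hat w_l)}\big)^\top. \tag{2}
$$

The usual rule has $\widehat W=\hat wI$, and in that case we write $e=e^{(\hat w)}$.

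*Minibatch RFLO* is the iteration $\theta_{k+1}=\theta_k-\eta\,\Delta\theta_k$, where $\eta>0$ is constant and $\Delta\theta_k$ averages (2) over $b$ fresh independent sequences. The batch size $b\ge1$ is arbitrary and fixed. The *mean flow* is $\dot\theta=-\mathbb E\,\Delta\theta$.

### 2.3 The Feedback Subspace

Let $\mathcal F_l$ be the range of $D_lR^\top$, and set

$$
\mathcal F=\bigoplus_l\mathcal F_l,\qquad d=\dim\mathcal F .
$$

Then $d$ is at most $o$ times the number of distinct decays. In particular, $d\le o$ for the usual rule. Let $\Pi$ be the orthogonal projection onto $\mathcal F^\perp$, and define

$$
N_l=\Pi\,[B\;\;W-\hat w_lI],\qquad
\Phi(\theta)=\|B\|^2+\|W-\widehat W\|^2-2\,\mathrm{Tr}(AR^\top).
$$

All matrix norms are Frobenius norms.

## 3. Results

### 3.1 Invariants

**Proposition 3.1.** *For any inputs, any error vectors, any batch and any step size $\eta$, one RFLO step leaves*

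$$
\Pi V\qquad\text{and}\qquad D_l\big(VN_l^\top-R^\top A\Pi\big)\quad\text{for every }l \tag{3}
$$

*unchanged. It increases $\Phi$ by exactly $\eta^2\|\Delta V\|^2$. The mean flow conserves both (3) and $\Phi$.*

*Proof.* Since $[B\;\;W-wI]\,\xi_t=h_{t+1}-wh_t$, the trace telescopes:

$$
[B\;\;W-wI]\,e^{(w)}=h_T. \tag{4}
$$

The columns of $\Delta V$ lie in $\mathcal F$, so $\Pi V$ and every $N_l$ are unchanged. By (4),

$$
D_l\,\Delta V\,N_l^\top=D_lR^\top\varepsilon\,(\Pi h_T)^\top=D_lR^\top\Delta A\,\Pi ,
$$

which proves the invariance of (3). Applying (4) row by row gives

$$
\big\langle [B\;\;W-\widehat W],\Delta V\big\rangle=\varepsilon^\top Rh_T=\mathrm{Tr}(\Delta A\,R^\top).
$$

Thus the terms of first order in $\eta$ cancel in the change of $\Phi$. Both identities are linear in the update, so they pass to batch averages and to expectations. ∎

Let $\mathcal M(\theta_0)$ be the set of parameters at which (3) takes the same values as at $\theta_0$. Fixing $\Pi V$ fixes each $N_l$, so this set is an affine subspace. We call it the *invariant plane* of $\theta_0$.

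The first invariant in (3) is the low-rank restriction of Williams et al. (2026). The second says that the readout is not free: on $\mathcal F^\perp$, its change is determined by the change in the hidden weights. When $\widehat W=0$, this relation is a block of the matrix invariant of Lillicrap et al. (2016).

The plane is also preserved by any linear combination of present and past updates. This covers sequence losses, momentum and clipping of the whole update by its norm. It is preserved even if weights are updated within a sequence, because $N_le^{(\hat w_l)}=\Pi h_T$ uses only the constancy of $\Pi V$.

### 3.2 Unreachable Solutions

**Theorem 3.2.** *Let $m\ge o$, and fix the teacher, the width, $R$ and $\widehat W$. If*

$$
n_\star>d+\frac{d^2}{m}, \tag{5}
$$

*then for Lebesgue-almost every $\theta_0$, the plane $\mathcal M(\theta_0)$ contains no exact solution. Hence no choice of inputs, error signals or step sizes makes an iterate of RFLO, or an accumulation point of its iterates, an exact solution.*

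*If $n_\star\ge d+d^2/m$, then for almost every $\theta_0$ the closure of the mean-flow trajectory contains no exact solution.*

The proof, in Appendix B, compares two dimensions. A generic plane has dimension at most $on+d(m+d)$, while the exact solutions have codimension at least $on+mn_\star$. The width cancels. Each extra neuron supplies $o$ adjustable directions, but it also creates an extra mode, and removing that mode from the output costs at least $o$ conditions.

The second invariant is essential here. Take $m=o=d=1$ and a generic initialization. Pole placement provides a row $Q$ such that the characteristic polynomial of $W=W_0+R^\top Q$ is divisible by that of $W_\star$. Adding a large multiple of $R^\top$ to $B_0$ makes $(W,B)$ controllable. A free readout would then reproduce the teacher. For $n_\star\ge3$, Theorem 3.2 shows that RFLO can reach none of these rank-one solutions.

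### 3.3 Divergence

One might expect RFLO to settle near an approximate solution instead. It cannot, because any remaining error produces nonzero updates, and each of these increases $\Phi$.

**Theorem 3.3.** *Assume (1), (5), $m\ge o$ and $\operatorname{rank}R=o$. Let the input sequences be drawn from any distribution with a density on $\mathbb R^{mT}$. For almost every $\theta_0$, every $\eta>0$ and every batch size, minibatch RFLO satisfies $\|\theta_k\|\to\infty$ almost surely.*

*Proof.* Choose $\theta_0$ so that $\mathcal M(\theta_0)$ contains no exact solution. At any $\theta$ in this plane, $\varepsilon$ is a nonzero linear function of the inputs. Since $R^\top$ is injective, so is some coordinate $(R^\top\varepsilon)_i$. For one sequence, row $i$ of $\Delta B$ is

$$
(R^\top\varepsilon)_i\sum_{j=0}^{T-1}\widehat W_{ii}^{\,j}\,x_{T-1-j}^\top .
$$

This is a nonzero polynomial, and so is its batch average. Hence $\Delta V\neq0$ almost surely.

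Let $\mathcal K\subset\mathcal M(\theta_0)$ be compact. By Fatou's lemma, $\theta\mapsto\mathbb P(\|\Delta V\|>\delta)$ is lower semicontinuous. A finite cover therefore gives a $\delta>0$ for which this probability exceeds $1/2$ throughout $\mathcal K$.

On the event that $\theta_k\in\mathcal K$ infinitely often, the conditional Borel–Cantelli lemma gives $\|\Delta V_k\|>\delta$ infinitely often, almost surely. Proposition 3.1 then gives $\Phi(\theta_k)\to\infty$, which is incompatible with infinitely many visits to $\mathcal K$. Exhausting the plane by compact sets completes the proof. ∎

The inputs here may be bounded or correlated in time, so the divergence does not depend on rare large samples. Nor is it forced by the task. With Gaussian inputs, minibatch BPTT with a small constant step converges to an exact solution with high probability when started near a minimal realization of the teacher (Appendix F.5).

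### 3.4 Single-Output Networks

For the rest of the results, let $o=1$, let $\widehat W=\hat wI$, and let the inputs be Gaussian. Then $d=1$, and (5) becomes $m(n_\star-1)>1$. In this setting the threshold is exact, and the divergence destroys the network's accuracy or its stability.

**Theorem 3.4.** *In the single-output setting, the following hold for every teacher.*

*(a) Suppose $m(n_\star-1)>1$. For all $n$ and $T$ satisfying (1), all $R\ne0$, all $\eta>0$ and almost every $\theta_0$, minibatch RFLO almost surely has*

$$
L(\theta_k)\to\infty\qquad\text{or}\qquad\rho(W_k)\to\infty .
$$

*(b) Suppose $m(n_\star-1)\le1$, $n=n_\star$, and $T$ is sufficiently large. For every $\delta>0$ there is a nonempty open set of pairs $(R,\theta_0)$ from which, for all sufficiently small $\eta$, minibatch RFLO converges to an exact solution with probability at least $1-\delta$.*

Part (a) is proved in Appendices C and D, and part (b) in Appendix F.

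The boundary case $m=1$, $n_\star=2$ separates the algorithm from its mean flow. By Theorem 3.2, the mean flow almost never converges to an exact solution for such a teacher, at any width. Yet the discrete algorithm does so from an open set. The plane contains an isolated exact solution, which lies on a different level set of $\Phi$ from the initialization. The mean flow cannot change level, whereas sampled updates raise $\Phi$ until the error vanishes.

### 3.5 Lifetime of Learned Solutions

An almost-sure statement does not say how soon failure occurs. For $K>0$, define the lifetime

$$
\tau_K=\inf\{k:\ \rho(W_k)>1\ \text{ or }\ L(\theta_k)>K\}.
$$

**Theorem 3.5.** *In the single-output setting, fix $K>0$.*

*(a) Assume (1), $m(n_\star-1)>1$ and $n>m$. Fix $R\neq0$, and draw $\theta_0$ from any density, independently of the data. Then*

$$
\lim_{C\to\infty}\ \limsup_{\eta\to0}\ \mathbb P\big(\tau_K>C\eta^{-2}\big)=0 .
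$$

*(b) Let $m=1$, $n=n_\star$, and let $T$ be sufficiently large. For every $\delta>0$ there are $c>0$ and a nonempty open set of pairs $(R,\theta_0)$ from which $\mathbb P(\tau_K>c\eta^{-2})\ge1-\delta$ for all sufficiently small $\eta$.*

Both parts apply to every single-input teacher with at least three modes, so the exponent is optimal. In part (b), $K$ can be arbitrarily small. RFLO can therefore hold a very accurate solution for a long time and still be bound to lose it. One unit of mean-flow time corresponds to $\eta^{-1}$ steps, so this failure disappears in the continuous-time limit.

The proof of (a), in Appendix E, identifies the mechanism. While the network is stable and its loss is bounded, its hidden weights are bounded. The growth of $\Phi$ must then come from a decrease of $AR^\top$, the alignment between readout and feedback. Once this alignment is sufficiently negative, learning expands volume in the invariant plane and expels the trajectory.

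## 4. Discussion

Our results give a precise form to the idea that RFLO struggles with tasks that have many more timescales than outputs. The obstruction comes from the rank restriction combined with the coupling between readout and hidden weights. For $m\ge o$ and long sequences, no width or curriculum makes an exact solution reachable. With a constant step, the remaining error then drives the parameters to infinity. The aligned teachers of Williams et al. (2026) have $n_\star=o$ and lie below our threshold, which is consistent with their stability results.

Theorem 3.2 also bears on their question about heterogeneous trace decays. With fixed decays and $m\geq o$, exact learning from a positive-measure set of initializations requires $d(m+d)\ge mn_\star$. For fixed $m$ and $o$, the number of distinct decays must therefore grow with the order of the task. Weight decay is not a substitute. It sends $\Pi V$ to zero, so every accumulation point computes a system of order at most $d$.

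The results have several limits. We do not quantify the unavoidable error, which may be very small in wide networks, and the constants in Theorem 3.5 may be correspondingly large. We do not claim that (5) is sharp for several outputs. The analysis does not cover $m<o$, sequences shorter than (1) allows, nonlinear networks, the plastic decays of e-prop, or coordinate-wise optimizers. In particular, the rank experiment of Williams et al. uses Adam, so our theorems do not directly explain its divergent runs. Which of these modifications give a local rule a stable long-run regime remains open.

## Impact Statement

This work is a mathematical analysis of a learning rule in an idealized model. It may help in assessing the reliability of systems that learn continually with local updates. We foresee no direct harmful use.

## References

Åström, K. J. and Söderström, T. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control*, 1974.

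Baldi, P., Sadowski, P., and Lu, Z. Learning in the machine: Random backpropagation and the deep learning channel. *Artificial Intelligence*, 2018.

Bellec, G., et al. A solution to the learning dilemma for recurrent networks of spiking neurons. *Nature Communications*, 2020.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Boeshertz, G., Pascanu, R., and Clopath, C. Overcoming rank collapse in feedback alignment. arXiv:2606.11123, 2026.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

Garg, S. and Vempala, S. How and when random feedback works: A case study of low-rank matrix factorization. *AISTATS*, 2022.

Girotti, M., Mitliagkas, I., and Gidel, G. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.

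Hao, Y., Wan, X., and Zhai, C. What accuracy and gradient cosine miss: Evaluating feedback alignment via scale stability, reference validity, and depth utility. arXiv:2606.21126, 2026.

Hardt, M., Ma, T., and Recht, B. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 2018.

Kailath, T. *Linear Systems*. Prentice-Hall, 1980.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., and Tanaka, H. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

Lillicrap, T. P., Cownden, D., Tweed, D. B., and Akerman, C. J. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.

Murray, J. M. Local online learning in recurrent networks with random feedback. *eLife*, 2019.

Robertson, Z. and Koyejo, O. Implicit regularization in feedback alignment learning mechanisms for neural networks. *ICML*, 2024.

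Schlisselberg, O. and Darshan, R. The impact of allocation strategies in subset learning on the expressive power of neural networks. arXiv:2502.06300, 2025.

Vastola, J. J. On the stability of learning. arXiv:2610.35856, 2026.

Williams, E., Payeur, A., and Lajoie, G. Dynamics and representation structure of local approximations to gradient-based learning in linear recurrent neural networks. *ICML*, 2026. arXiv:2606.00243.

## Appendix A. Notation and Standard Facts

A superscript $+$ denotes a quantity after one step. Positive constants $c,C$ may change from line to line. We write $\chi_W$ for the characteristic polynomial of $W$ and $\mathbf e_1$ for the first coordinate vector. We use three standard facts.

**(F1)** A semialgebraic map does not increase dimension. If its fibres have dimension at most $j$, the dimension of its domain is at most that of its image plus $j$. A semialgebraic set of less than full dimension is Lebesgue-null (Bochnak et al., 1998).

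**(F2)** Consider polynomials of bounded degree in a fixed number of standard Gaussian variables, and let $\|f\|_2$ be the $L^2$ norm. All $L^p$ norms with $1\le p<\infty$ are equivalent on this finite-dimensional space. Taking a homogeneous part, or setting some variables to zero, increases $\|f\|_2$ by at most a constant factor. For scalar $f$, compactness of the unit spheres gives $\|fg\|_2\ge c\|f\|_2\|g\|_2$.

**(F3)** If $f\ne0$ has degree at most $D$, then $\mathbb P(\|f\|\le t\|f\|_2)\le Ct^{1/D}$ (Carbery & Wright, 2001). For vector-valued $f$, apply the scalar inequality to the coordinate with the largest $L^2$ norm.

The next lemma is classical realization theory (Kailath, 1980).

**Lemma A.1.** *(a) Let $\theta$ be an exact solution, and let $\mathcal V$ be the span of the columns of all $W^tB$. There is a linear surjection $O:\mathcal V\to\mathbb R^{n_\star}$ with*

$$
OW|_{\mathcal V}=W_\star O,\qquad OB=B_\star,\qquad A|_{\mathcal V}=A_\star O .
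$$

*In particular, $\chi_{W_\star}$ divides $\chi_W$.*

*(b) At a minimal $\theta$, the differential of $\theta\mapsto(AW^tB)_{t<T}$, with $T\ge2n$, has the $n^2$-dimensional kernel*

$$
(\delta A,\delta W,\delta B)=(-AS,\ SW-WS,\ SB),\qquad S\in\mathbb R^{n\times n}.
$$

*Proof.* (a) Set $O(\sum_tW^tBv_t)=\sum_tW_\star^tB_\star v_t$. If the argument is zero, the right-hand side is annihilated by every $A_\star W_\star^j$, and so vanishes by observability. Thus $O$ is well defined. It is onto by controllability, and the identities follow from its definition.

(b) The sequence $\delta(AW^tB)$ satisfies the recurrence with characteristic polynomial $\chi_W^2$. If it vanishes for $t<2n$, it vanishes for all $t$. The infinite observability and controllability matrices then satisfy $\delta\mathcal O\,\mathcal C+\mathcal O\,\delta\mathcal C=0$. Both have rank $n$, so $\delta\mathcal C=S\mathcal C$ and $\delta\mathcal O=-\mathcal OS$ for a unique $S$. Comparing blocks gives the stated form. Conversely, these directions are infinitesimal changes of hidden basis. ∎

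**Lemma A.2.** *For $|w|\le1$ and $v\in\mathbb R^{m+n}$,*

$$
\mathbb E\big[(v^\top e)(v^\top e^{(w)})\big]\ge\tfrac12(1-|\hat w|)\,\mathbb E\,(v^\top e)^2 .
$$

*Proof.* Treat each input coordinate separately. Let $\mathsf S$ be the nilpotent shift on $\mathbb R^T$, and let $g$ list the coefficients of $v^\top\xi_{T-1}$ by lag. Put $z=(I-w\mathsf S)^{-1}(I-\hat w\mathsf S)^{-1}g$. The coefficient vectors of $v^\top e$ and $v^\top e^{(w)}$ are $(I-w\mathsf S)z$ and $(I-\hat w\mathsf S)z$, respectively.

With $z$ fixed, $f(\alpha,\beta)=\langle(I-\alpha\mathsf S)z,(I-\beta\mathsf S)z\rangle$ is affine in each variable. Since $\|\mathsf Sz\|\le\|z\|$, it is nonnegative at the four corners of $[-1,1]^2$, and hence on the square. Therefore

$$
f(w,\hat w)\ge(1-|\hat w|)f(w,0)\ge\tfrac12(1-|\hat w|)\|(I-w\mathsf S)z\|^2. \qquad ∎
$$

## Appendix B. Dimension Count

We prove Theorem 3.2. The set $\mathcal Z$ of exact solutions is algebraic.

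**Codimension of the solutions.** Consider the solutions with $\dim\mathcal V=\nu$ in Lemma A.1. The pairs $(\mathcal V,O)$ form a semialgebraic family of dimension $\nu(n-\nu)+\nu n_\star$. For a fixed pair, surjectivity of $O$ gives the following numbers of independent affine conditions on $\theta$.

| Requirement | Number of conditions |
|---|---|
| $W\mathcal V\subset\mathcal V$, and $OW=W_\star O$ on $\mathcal V$ | $\nu(n-\nu)+\nu n_\star$ |
| $\operatorname{range}B\subset\mathcal V$, and $OB=B_\star$ | $m(n-\nu)+mn_\star$ |
| $A=A_\star O$ on $\mathcal V$ | $o\nu$ |

By (F1), these solutions have codimension at least $m(n-\nu)+mn_\star+o\nu$. Since $m\ge o$,

$$
\operatorname{codim}\mathcal Z\ge on+mn_\star. \tag{6}
$$

**Dimension of a plane.** Call $\theta$ regular if every $N_l$ has rank $n-d$. This holds whenever no $\hat w_l$ is an eigenvalue of $W$, and so almost everywhere. It depends only on $\Pi V$, so it is a property of the whole plane.

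The directions of the plane are the solutions of

$$
\Pi\,\delta V=0,\qquad D_l\,\delta V\,N_l^\top=D_lR^\top\delta A\,\Pi\quad\text{for all }l .
$$

Here $D_l\delta V$ is a linear map from $\mathbb R^{m+n}$ to $\mathcal F_l$. On a regular plane, once $\delta A$ is given, this map is prescribed on a subspace of dimension $n-d$. That leaves $(m+d)\dim\mathcal F_l$ free parameters. Hence

$$
\dim\mathcal M(\theta)\le on+d(m+d). \tag{7}
$$

**Conclusion.** We have $\theta\in\mathcal M(\theta_0)$ if and only if $\theta_0\in\mathcal M(\theta)$. The regular initializations whose plane meets $\mathcal Z$ therefore form a projection of the semialgebraic set

$$
\{(\theta,\theta_0):\ \theta\in\mathcal Z\text{ is regular and }\theta_0\in\mathcal M(\theta)\}.
$$

By (6), (7) and (F1), this projection has codimension at least $mn_\star-d(m+d)$. Under (5), it is null.

For the mean flow, add the condition $\Phi(\theta_0)=\Phi(\theta)$. Each plane has a direction with $\delta A=0$ and $\delta V\ne0$, along which $\Phi$ is strictly convex. So $\Phi$ is a nonconstant polynomial on each plane, and the bound on the fibre dimension drops by one. The non-strict inequality then suffices. ∎

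## Appendix C. The Loss Floor for One Output

In Appendices C–F.4 we work in the single-output setting. An orthogonal change of hidden basis commutes with the algorithm, so we may take $R=r\mathbf e_1^\top$ with $r>0$. Write $h=(s;p)$ with $s$ scalar, and $A=(\lambda,a)$. Then

$$
s_{t+1}=u_xx_t+ws_t+u_pp_t,\qquad
p_{t+1}=B_px_t+W_{ps}s_t+W_{pp}p_t,\qquad
y_t=\lambda s_t+ap_t .
$$

Only the first row $u=(u_x,w,u_p)$ of $V$ changes. With $N=[B_p\;\;W_{ps}\;\;W_{pp}-\hat wI]$, the second invariant reads

$$
ra=uN^\top+a_0 \tag{8}
$$

for a constant row $a_0$. Thus $(N,a_0)$ labels the plane, and $(u,\lambda)$ are coordinates on it. The change of variables $\theta\mapsto(N,a_0,u,\lambda)$ has constant Jacobian determinant. One sequence gives

$$
\Delta u=r\varepsilon\,e^\top,\qquad\Delta\lambda=\varepsilon s_T .
$$

On the plane, $\Phi$ differs by a constant from

$$
\varphi=\|u-(0,\hat w,0)\|^2-2r\lambda .
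$$

By (F2), on any set where $V$ is bounded, the batch update satisfies

$$
\mathbb E\|\Delta u\|^2\ge cL,\qquad \mathbb E\|\Delta u\|^j\le C_jL^{j/2}\quad(j\geq1). \tag{9}
$$

For $n_\star\ge2$, call a plane *generic* if it satisfies the following conditions, which hold for almost every label.

- **(G1)** The pairs $(W_{pp},W_{ps})$ and $(W_{pp},B_p)$ are controllable.
- **(G2)** The matrices $W_{pp}$ and $W_\star$ have no common eigenvalue.
- **(G3)** The matrix $B_p$ has full rank, and $A_\star W_\star^tB_\star B_p^\top\ne0$ for some $t<n_\star$.

**Lemma C.1.** *Let $n_\star\ge2$. Consider a sequence in a generic plane along which $\rho(W)$ and $L$ are bounded.*

*(a) If $n>m$, or if $L\to0$, then $u$ is bounded.*

*(b) If $u$ is bounded and $|\lambda|\to\infty$, then $\lambda u_x$ and $\lambda u_p$ are bounded, and $L$ does not tend to zero.*

*Proof.* (a) We have

$$
\chi_W(z)=(z-w)\chi_{W_{pp}}(z)-u_p\operatorname{adj}(zI-W_{pp})W_{ps}.
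$$

By (G1), this is an injective affine function of $(w,u_p)$. Its coefficients are bounded because its roots are. So $W$ is bounded.

Suppose $\|u_x\|\to\infty$ along a subsequence. Pass to a further subsequence on which $W$ and $v=u_x^\top/\|u_x\|$ converge. Then $Bv/\|u_x\|\to\mathbf e_1$. By (G1), $(W,\mathbf e_1)$ is controllable whatever the first row of $W$ is. Therefore

$$
\|u_x\|^{-1}[Bv,\ WBv,\ \dots,\ W^{n-1}Bv]
$$

tends to an invertible matrix. Since each $AW^tBv$ with $t<n$ is bounded, $A\to0$.

Equation (8) now shows that $u_xB_p^\top$ is bounded. If $n>m$, then $B_p$ is injective, which contradicts $\|u_x\|\to\infty$. In any case $BB_p^\top$ is bounded, so $AW^tBB_p^\top\to0$. If $L\to0$, this contradicts (G3).

(b) Write $W^tB=(S_t;P_t)$. The row $a$ and the matrices $P_t$ are bounded, so $\lambda S_t$ is bounded for $t<T$. In particular, $\lambda u_x=\lambda S_0$ is bounded, and $P_t=W_{pp}^tB_p+O(1/|\lambda|)$. Also,

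$$
\lambda u_pP_t=\lambda S_{t+1}-w\lambda S_t
$$

is bounded for $t\le n-2$. Controllability of $(W_{pp},B_p)$ shows that $\lambda u_p$ is bounded.

Rescale the first neuron by $\lambda$, which leaves $L$ unchanged. Its incoming weights become $(\lambda u_x,w,\lambda u_p)$, its weights onto the other neurons become $W_{ps}/\lambda$, and the readout becomes $(1,a)$. A subsequence converges to a network with characteristic polynomial $(z-\bar w)\chi_{W_{pp}}(z)$, where $\bar w$ is the limit of $w$. If $L\to0$, this network is an exact solution, so $\chi_{W_\star}$ divides that polynomial. This contradicts (G2), since $n_\star\ge2$. ∎

**Corollary C.2.** *Let $m(n_\star-1)>1$. For almost every $\theta_0$ and every $K<\infty$,*

$$
\inf\{L(\theta):\ \theta\in\mathcal M(\theta_0),\ \rho(W)\le K\}>0 .
$$

*Proof.* By Lemma C.1, a sequence in this set with $L\to0$ is bounded. It has a limit point, which is an exact solution in the plane. Theorem 3.2 excludes this. ∎

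## Appendix D. Growth of the Loss

We prove Theorem 3.4(a). Constants in this appendix may depend on $\eta$, but not on $\theta$. Put $\ell=\sqrt{2L}$ and $\beta=\|RB\|$, and let $e_x$ be the input block of $e$. View quantities after one step as polynomials in the batch. Fact (F2) gives three bounds.

1. The vector $(\mathcal E_t^+)_{t<T}$ has constant term $(\mathcal E_t)_{t<T}$, so its $L^2$ norm is at least $c\ell$.
2. The quadratic part of $RB^+$ is the batch average of $-\eta r^2\varepsilon e_x^\top$, so its $L^2$ norm is at least $c\ell$.
3. The polynomial $\mathcal E_0^+$ has degree at most four, with quartic part $\eta^2\Delta A\,\Delta B$. When all sequences but one are set to zero, this part becomes $\eta^2b^{-2}\varepsilon^2(Rh_T)e_x^\top$. Since $Rh_T$ contains the term $RBx_{T-1}$, the quartic part has $L^2$ norm at least $c\ell^2\beta$.

Suppose $\ell\ge M\ge1$ and $\beta\ge1$. By bounds 2 and 3 and (F3),

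$$
\mathbb P\big(\ell^+\ge M^{3/2},\ \beta^+\ge1\big)\ge1-CM^{-1/8}.
$$

Iterate this estimate and sum the failure probabilities. For a sufficiently large fixed $M$, we obtain $L\to\infty$ with probability at least $1/2$ from every such state.

Next, suppose only that $\ell\ge\delta>0$. By bounds 1 and 2 and (F3), one step gives $\ell^+,\beta^+\ge c\delta$ with probability at least $1/2$. Consider a second step from such a state, with its Gaussian inputs multiplied by a large constant $\sigma$. The homogeneous parts in bounds 2 and 3 are multiplied by $\sigma^2$ and $\sigma^4$. For $\sigma$ depending only on $\delta$ and the fixed constants, (F3) shows that this step reaches $\{\ell\ge M,\ \beta\ge1\}$ with probability at least $1/2$.

The scaled Gaussian law is absolutely continuous with respect to the standard one. Events of probability at least $1/2$ under the former thus have probability bounded away from zero under the latter. Hence there is a $p_\delta>0$ such that $L\to\infty$ with probability at least $p_\delta$ from every state with $\ell\ge\delta$.

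By Lévy's zero–one law, $L(\theta_k)\to\infty$ almost surely on the event that $\ell\ge\delta$ infinitely often. So, almost surely, $L(\theta_k)$ tends to infinity or to zero. In the second case, Corollary C.2 gives $\rho(W_k)\to\infty$. ∎

## Appendix E. Upper Bound on the Lifetime

We prove Theorem 3.5(a). Condition on the label of the plane. For almost every label, the plane is generic, Corollary C.2 holds, and $\vartheta_0=(u_0,\lambda_0)$ has a conditional density. Fix such a label and set

$$
\mathcal G=\{\vartheta=(u,\lambda):\ \rho(W)\le1,\ L\le K\}.
$$

On $\mathcal G$, the row $u$ is bounded by Lemma C.1, and $L$ is bounded away from zero.

Discarding an event of arbitrarily small probability, restrict $\vartheta_0$ to a bounded set on which its density is bounded. It suffices to find a $C_0$ such that, on this event, the probability of $\tau_K>k_0=\lceil C_0\eta^{-2}\rceil$ tends to zero. Averaging over labels by Fatou's lemma and dominated convergence then proves the theorem.

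**Step 1: negative alignment expands volume.** Define

$$
\mathcal D(\vartheta)=\mathbb E\,\mathrm{Tr}\,\frac{\partial\Delta\vartheta}{\partial\vartheta}.
$$

We have $\varepsilon=\lambda s_T+ap_T-y_T^\star$. On the plane, $s_T$, $p_T$, $e$ and $a$ depend on $\vartheta$ only through $u$. On $\mathcal G$, both $u$ and the coefficients of $\varepsilon$ are bounded. Therefore

$$
\mathcal D(\vartheta)=r\lambda\,\mathbb E\big[e^\top\nabla_us_T\big]+O(1)\qquad\text{on }\mathcal G .
$$

As $\lambda\to-\infty$ in $\mathcal G$, Lemma C.1 gives $(u_x,u_p)\to0$. Every limit point of $w$ is then an eigenvalue of the limiting block-triangular matrix $W$, and so lies in $[-1,1]$.

At $(u_x,u_p)=0$, differentiating the recursion for $s$ gives $\nabla_us_T=e^{(w)}$. Lemma A.2, summed over coordinates, gives

$$
\mathbb E[e^\top e^{(w)}]\ge\tfrac12(1-|\hat w|)\,m>0 .
$$

By continuity, there is a $\lambda_1$ such that

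$$
\mathcal D\le-1\qquad\text{on }\mathcal G\cap\{\lambda\le-\lambda_1\}. \tag{10}
$$

**Step 2: the alignment becomes negative.** On $\mathcal G$ we have $\lambda=-\varphi/(2r)+O(1)$. Since $\varphi_k$ never decreases, $\lambda_k$ is bounded above before $\tau_K$. Together with (10), this gives $\mathcal D(\vartheta_k)\le C_1$ for $k<\tau_K$.

By (9), before $\tau_K$ the increments of $\varphi_k$ have conditional mean between $c\eta^2$ and $C\eta^2$, and conditional variance $O(\eta^4)$. Doob's inequality shows that, with probability tending to one,

$$
c\eta^2k-1\le\varphi_k-\varphi_0\le C\eta^2k+1\qquad\text{for all }k\le\min(\tau_K,k_0).
$$

Suppose that this holds and that $\tau_K>k_0$. Then $\vartheta_0,\dots,\vartheta_{k_0}$ lie in a ball $\mathcal B$ that depends on $C_0$ but not on $\eta$. Moreover, (10) applies whenever $C_2\eta^{-2}\le k\le k_0$. Neither $C_1$ nor $C_2$ depends on $C_0$. Choosing $C_0=C_2(1+C_1)+3$ gives, for small $\eta$,

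$$
-\eta\sum_{k<k_0}\mathcal D(\vartheta_k)\ge\frac2\eta. \tag{11}
$$

**Step 3: few initializations can survive.** Let $F_k(\vartheta)=\vartheta-\eta\,\Delta\vartheta$ be the map defined by batch $k$. Let $\Gamma_k$ be the supremum over $\mathcal B$ of $\|\partial\Delta\vartheta/\partial\vartheta\|$ for that batch. The $\Gamma_k$ are identically distributed and have all moments. So, with probability tending to one, $\eta\Gamma_k\le1/2$ for all $k<k_0$. Each $F_k$ is then injective on $\mathcal B$, and on $\mathcal B$

$$
\log\det DF_k=-\eta\,\mathrm{Tr}\,\frac{\partial\Delta\vartheta}{\partial\vartheta}+O(\eta^2\Gamma_k^2).
$$

Sum this along the trajectory, stopped on leaving $\mathcal B$. The remainders have total expected size $O(\eta^2k_0)=O(1)$. The sum of the trace terms differs from $-\eta\sum_k\mathcal D(\vartheta_k)$ by a martingale of variance $O(1)$. By (11), outside an event of vanishing probability, $\tau_K>k_0$ therefore implies

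$$
\vartheta_0,\dots,\vartheta_{k_0}\in\mathcal B,\qquad
\det D(F_{k_0-1}\circ\dots\circ F_0)(\vartheta_0)\ge\exp(1/\eta). \tag{12}
$$

Now fix batches with $\eta\Gamma_k\le1/2$ for all $k<k_0$. The composed map sends the set of initial points satisfying (12) injectively into $\mathcal B$. By the change-of-variables formula, this set has volume at most $\exp(-1/\eta)\operatorname{vol}\mathcal B$. The initial point has bounded density on the event under consideration and is independent of the batches. Hence the probability that it lies in this set tends to zero. ∎

## Appendix F. Stability and Convergence

### F.1 Linearization

Use $(u,\varphi)$ as coordinates on a plane, and now regard $u$ as a column. The algorithm becomes

$$
u^+=u-\eta\,\Delta u,\qquad\varphi^+=\varphi+\eta^2\|\Delta u\|^2 .
$$

Write $U=[B\;\;W-\hat wI]$. By (8) and the definition of $\varphi$, a variation $\delta u$ at fixed $\varphi$ changes the readout by $\delta A=r^{-1}\delta u^\top U^\top$. Using $h_T=Ue$, we obtain

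$$
r\,\delta\varepsilon=\delta u^\top\big(U^\top Ue+\tilde e\big),\qquad
\tilde e=\sum_{j=0}^{T-1}(AW^jR^\top)\,\xi_{T-1-j}.
$$

At an exact solution, the Jacobian of $\mathbb E\Delta u$ with respect to $u$ is therefore

$$
J=\Sigma U^\top U+\mathbb E[e\tilde e^\top],\qquad\Sigma=\mathbb E[ee^\top]. \tag{13}
$$

Orthogonal changes of hidden basis conjugate (13), so its eigenvalues can be computed without first rotating $R$. We call an exact solution together with a feedback vector a *stable pair* if all eigenvalues of $J$ have positive real part. This is an open condition.

### F.2 Existence of Stable Pairs

**Lemma F.1.** *Let $n=n_\star$, and suppose $n_\star=1$ or $m=1$. There is a pair that is stable for all sufficiently large $T$. If $m=1$ and $n_\star=2$, the pair can be chosen so that $\theta\mapsto(AW^tB)_{t<4}$, restricted to the plane, is a local diffeomorphism at the solution.*

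*Proof.* **One mode.** Here $\tilde e=AR\,e^{(W_\star)}$, and $\Sigma$ is positive definite. By Lemma A.2, the symmetric part of $J$ is positive definite when $AR$ is large and positive. This holds uniformly for large $T$, because $\Sigma$ has a positive definite limit.

**One input.** The matrix $J$ converges as $T\to\infty$, so it suffices to treat the limit. Identify $\sum_jc_jx_{T-1-j}$ with the series $\sum_jc_jz^j$. Covariance is then the inner product of coefficient sequences. Let $q(z)=\det(I-zW)$, and let $\mathcal P_j$ denote the polynomials of degree less than $j$. Minimality gives three facts.

- The components of $h_T$ form a basis of $\mathcal P_n/q$.
- The components of $e$ form a basis of $\mathcal P_{n+1}/((1-\hat wz)q)$. In particular, $\Sigma$ is positive definite.
- As $R$ varies, $\kappa(z)=A(I-zW)^{-1}R^\top$ ranges over $\mathcal P_n/q$.

The blocks of $\tilde e$ are $\tilde e_x=\kappa$ and $\tilde e_h=z\kappa\,(I-zW)^{-1}B$.

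By controllability, $U$ has rank $n$. Let $v=(v_x;v_h)$ span its kernel. Since $B\ne0$, we have $v_h\ne0$. At $R=0$, the matrix $J=\Sigma U^\top U$ has $n$ positive eigenvalues and a simple zero eigenvalue, with right eigenvector $v$ and left eigenvector $\Sigma^{-1}v$. To first order in $R$, this eigenvalue becomes

$$
\frac{\mathbb E[\psi\,v^\top\tilde e]}{v^\top\Sigma^{-1}v},\qquad\psi=v^\top\Sigma^{-1}e .
$$

We have $\mathbb E[\psi h_T]=Uv=0$. Thus $\psi$ spans the orthogonal complement of $\mathcal P_n/q$ within the span of $e$. Up to scale, it is independent of the hidden basis. It is orthogonal to $\tilde e_x$, so the numerator above equals $v_h^\top\mathbb E[\psi\tilde e_h]$.

We show that $\mathbb E[\psi\tilde e_h]\ne0$ for some $R$, by a zero-counting argument of the kind used by Åström and Söderström (1974). Otherwise, $\psi$ would be orthogonal to

$$
\mathcal P_n/q+z\mathcal P_{2n-1}/q^2=\mathcal P_{2n}/q^2 .
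$$

This is the space of sequences that obey the recurrence with characteristic polynomial $\chi_W^2$. Over $\mathbb C$, it is spanned by the sequences $(\mu^j)_j$ and their derivatives in $\mu$, taken at each eigenvalue of $W$ up to order less than twice its multiplicity. Orthogonality would give $\psi(z)$ at least $2n$ zeros in the unit disc, counted with multiplicity. This is impossible, since its numerator is nonzero and has degree at most $n$.

Fix such an $R$. Change the hidden basis by an invertible $S$ and replace $R^\top$ by $SR^\top$, which leaves $\kappa$ unchanged. Up to a nonzero factor, the numerator becomes $v_h^\top S^\top S\,\mathbb E[\psi\tilde e_h]$. Both vectors are nonzero, so this is nonzero for some $S$. Multiplying the new $R$ by a small scalar of the appropriate sign gives a stable pair.

**Two modes.** Here the plane has dimension four, and its directions are defined by four linear equations. By Lemma A.1(b), we need these equations to have no nonzero solution of the form $(-AS,\ SW-WS,\ SB)$. This is the nonvanishing of a determinant that is rational in the hidden basis and in $R$. If it holds at one point, it holds on a dense set, and hence at some pair that is stable in the limit $T\to\infty$.

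Choose a basis with $B=\mathbf e_1$ and $A_2\ne0$, and take $R=\mathbf e_1^\top$. Controllability gives $W_{21}\ne0$. The condition $\delta B_2=0$ gives $S_{21}=0$. The conditions $\delta W_{21}=\delta W_{22}=0$ then give $S_{22}=S_{11}$ and $S_{12}=0$. So $S=\sigma I$ and $\delta u=(\sigma,0,0)^\top$. Since $B_p=0$, equation (8) gives $0=\delta A_2=-\sigma A_2$. Hence $S=0$. ∎

### F.3 Local Estimates and Proof of Theorem 3.5(b)

Fix a stable pair. For nearby feedback vectors, planes and values of $\varphi$, the implicit function theorem gives a locally unique zero $\bar u(\varphi)$ of $\mathbb E\Delta u$, smooth in all these variables. Extend $\bar u$ to a Lipschitz function of $\varphi\in\mathbb R$. Let $P$ be the positive definite solution of $PJ+J^\top P=I$, and put

$$
\zeta=u-\bar u(\varphi),\qquad Y=\zeta^\top P\zeta .
$$

All estimates below hold uniformly in a small neighbourhood of the pair, for small $\eta$. In this neighbourhood,

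$$
\zeta^\top P\,\mathbb E\Delta u\ge cY,\qquad
\zeta^+=\zeta-\eta\,\Delta u+O(\eta^2\|\Delta u\|^2).
$$

Expanding the second and fourth powers of the $P$-norm and using (9), we obtain

$$
\mathbb E\,Y^+\le(1-c\eta)Y+C\eta^2L, \tag{14}
$$

$$
\mathbb E\,(Y^+)^2\le(1-2c\eta)Y^2+C(\eta^2LY+\eta^4L^2)\le(1-c\eta)Y^2+C\eta^3L^2. \tag{15}
$$

The last step uses the inequality of arithmetic and geometric means.

Let $\varphi^\circ$ be the value of $\varphi$ at the pair. Choose $\alpha>0$, and the range of planes and feedback vectors, so small that the estimates hold on

$$
\{Y\le\alpha,\ |\varphi-\varphi^\circ|\le\alpha\},
$$

and that $L<K$ and $\rho(W)<1$ there. Start with $|\varphi_0-\varphi^\circ|<\alpha/2$. By (9), (15) and Markov's inequality for the stopped process, the probability of leaving this set within $k$ steps is at most

$$
\frac{Y_0^2+C\eta^3k}{\alpha^2}+\frac{C\eta^2k}{\alpha}.
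$$

For $k=\lceil c\eta^{-2}\rceil$, this is below $\delta$ when $Y_0$, $c$ and $\eta$ are small. ∎

### F.4 Proof of Theorem 3.4(b)

The hypothesis means that $n_\star=1$, or that $m=1$ and $n_\star=2$. In each case we work near the pair given by Lemma F.1.

**One mode.** The exact solutions form a smooth curve of equilibria. By local uniqueness, this curve is $u=\bar u(\varphi)$. Hence $L\le CY$. By (9) and (14), the nonnegative process $Y_k+\varphi_k-\varphi_0$ has conditional drift at most $-c\eta Y_k$ until it leaves the neighbourhood.

If $Y_0$ is small, the maximal inequality for supermartingales shows that it never leaves, with probability at least $1-\delta$. On this event, $\sum_kY_k<\infty$ almost surely, and the increasing sequence $\varphi_k$ is bounded. So $\theta_k$ converges to an exact solution.

**Two modes and one input.** By Lemma F.1 and the implicit function theorem, each nearby plane contains a locally unique exact solution. It depends smoothly on the plane and on $R$, and it lies on the curve $u=\bar u(\varphi)$. Let $\varphi^\dagger$ be its value of $\varphi$, and define the gap $g=\varphi^\dagger-\varphi$. The local diffeomorphism gives

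$$
c(Y+g^2)\le L\le C(Y+g^2). \tag{16}
$$

Consider the region $\mathcal U=\{g>0,\ Y\le g\}$. Since $g$ never increases, a trajectory started in $\mathcal U$ with small $g_0$ stays in the neighbourhood of Appendix F.3 for as long as it stays in $\mathcal U$. Define

$$
Q=\begin{cases}\min(1,\ Y^2/g^2),&g>0,\\ 1,&g\le0,\end{cases}
\qquad\Psi=Q+\max(g,0).
$$

Leaving $\mathcal U$ forces $\Psi\ge1$. We show that $\Psi$ is a supermartingale until then.

Inside $\mathcal U$, (16) gives $L\le Cg$ and $L^2/g^2\le C(Q+g^2)$. Write $g^+=(1-\gamma)g$, where $\gamma=\eta^2\|\Delta u\|^2/g$. By (9),

$$
\mathbb P(\gamma>\tfrac12)\le C\eta^4L^2/g^2,\qquad
\mathbb E\big[\gamma\,(Y^+)^2\big]\le C\eta^2(Y^2+\eta^4L^2).
$$

When $\gamma\le1/2$ we have $(1-\gamma)^{-2}\le1+6\gamma$. Otherwise we use $Q^+\le1$. Combining these bounds with (15) gives

$$
\mathbb E\,Q^+\le(1-c\eta+C\eta^2)Q+C\eta^3L^2/g^2\le Q+C\eta^3g^2
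$$

for small $\eta$. Also, since $\max(1-\gamma,0)\le1-\gamma+\gamma^2$,

$$
\mathbb E\max(g^+,0)\le g-c\eta^2L+C\eta^4L^2/g\le g-c\eta^2g^2 .
$$

Adding the two inequalities yields $\mathbb E\Psi^+\le\Psi-c\eta^2g^2$ for small $\eta$.

The probability of ever leaving $\mathcal U$ is therefore at most $\Psi_0$. For small $\delta$, the condition $\Psi_0<\delta$ defines a nonempty open set of pairs $(R,\theta_0)$ near the stable pair. On the event that the trajectory stays in $\mathcal U$, the drift bound gives $\sum_kg_k^2<\infty$ almost surely. Thus $g_k\to0$ and $Y_k\le g_k\to0$, so $\theta_k$ converges to the exact solution. ∎

### F.5 Comparison with BPTT

We include the standard argument for the statement in Section 3.3, for any $m$ and $o$ and for $n=n_\star$. By Lemma A.1(b), the map $\theta\mapsto(AW^tB)_{t<T}$ has constant rank near a minimal realization of the teacher. It is therefore locally a submersion onto a submanifold through the teacher's impulse response, and so $\|\nabla L\|^2\ge cL$ nearby.

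The BPTT update is an unbiased estimate of $\nabla L$ with $j$-th moment $O(L^{j/2})$. Since $L$ is a polynomial, for small $\eta$ we have

$$
\mathbb E\sqrt{L^+}\le(1-c\eta)\sqrt L,\qquad
\mathbb E\|\theta^+-\theta\|\le C\eta\sqrt L .
$$

For small $c'>0$, the process

$$
\sqrt{L(\theta_k)}+c'\sum_{j<k}\|\theta_{j+1}-\theta_j\|
$$

is thus a nonnegative supermartingale, with drift at most $-c\eta\sqrt L$, until it leaves the neighbourhood. Started close enough to the solution, it never leaves, with probability as near one as desired. On that event, almost surely, the path has finite length and $L(\theta_k)\to0$. ∎
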